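# The Statistical Price of Within-Instance Accuracy Parity in Fair Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair decision-focused learning (FDFL) trains a predictor on decision regret, prediction error, and the disparity of group errors within each allocation instance. Wang and Chen (2026) bound the excess risk of the scalarized objective at the rate $\sqrt{q/N}$, for $q$ parameters and $N$ instances, and leave its optimality open. We determine the minimax rate for learning an affine predictor in single-budget $\alpha$-fair allocation with bounded data. The confidence level, group shares and relative weights are fixed, and we exclude a band of disparity weights whose width is proportional to the regret weight. Suppose each instance has $m$ independent stakeholders and $q\le mN$. For a positive disparity weight below the band, the rate is

$$\frac{q+\operatorname{median}\{\sqrt m,\ \sqrt N,\ m\}}{mN}.$$

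Without the penalty it is $q/(mN)$, so parity costs as much as $\sqrt m$ to $m$ additional parameters. Above the band the rate is $\sqrt{q/(mN)}$. With arbitrary dependence inside instances and $q\le N$, the rates below and above the band are $q/N$ and $\sqrt{q/N}$. The upper and lower bounds match up to constants, and the empirical minimizer attains them.

## 1 Introduction

Scarce resources are often allocated to one cohort at a time, such as the patients considered for a care program in a given month. A training set then has two sizes: the number $N$ of past cohorts, or *instances*, and the number $m$ of stakeholders in each. A decision maker needs to know how each size contributes to learning.

Wang and Chen (2026) introduced FDFL for this setting. Their scalarized method, FDFL-Scal, minimizes a weighted sum of $\alpha$-fair decision regret, mean squared error (MSE), and the mean absolute deviation (MAD) of the group MSEs within an instance. Their generalization bound scales as $\sqrt{q/N}$ and treats an instance as one observation. It is uninformative at the sizes of their healthcare experiment, which has $N=50$, $m=5000$ and 147 features. They ask whether the rate can be improved or matched by a lower bound.

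One might expect independent stakeholders simply to replace $N$ by $mN$. A one-parameter example shows why this fails. Suppose there are two groups and only an intercept is learned. The slope of the expected penalty depends on the probability that the first group has the larger error in a new instance. This probability behaves like the outcome of a majority vote. An undetectable change of order $1/\sqrt{mN}$ in the stakeholder distribution moves it by $1/\sqrt N$. When the group errors lie on a lattice of spacing $1/m$, small changes of the intercept do nothing to correct this probability. For $N\ge m^2$ the resulting excess risk is of order $1/N$, which is $m$ times that of least squares.

Our contributions concern affine predictors, one resource, bounded data and fixed relative weights.

1. We find the minimax rate in $q$, $m$ and $N$ for independent stakeholders when the MSE weight is large enough relative to the other two. It has three regimes, with transitions at $N=m$ and $N=m^2$ (Theorem 1).
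2. We prove an upper bound of order $\sqrt{q/(mN)}$ for independent stakeholders and all weights. It is tight when the disparity weight is large enough. For $\alpha=2$ and impacts ranging over a factor of at least six, it is also tight for training on regret alone (Theorem 2).
3. We find the corresponding rates when stakeholders may be arbitrarily dependent, as they may be in Wang and Chen's theorem (Theorem 3).

Section 2 discusses earlier work, Section 3 gives the model, Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

Our results draw on three lines of work.

### 2.1 Generalization in Prediction-Informed Decisions

For linear decision objectives, El Balghiti et al. (2019) prove generalization bounds and Hu et al. (2022) study fast rates. The closest work is Wang and Chen (2026), from which we take the objective and the closed-form allocation. Osei (2026) studies how the errors of a given predictor affect a downstream parity constraint. These papers do not determine minimax rates for learning with a within-instance disparity penalty.

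### 2.2 Accuracy Parity in Regression

Equalizing group errors is known to introduce negative weights and nonconvexity (Diana et al., 2021; Khalili et al., 2023). The latter paper gives sample bounds through uniform convergence. That a mean plus a small multiple of an absolute deviation remains monotone is familiar from risk measures (Ogryczak and Ruszczyński, 1999), and our critical weight comes from this calculation.

Fallah et al. (2025) obtain minimax bounds for a fixed convex combination of group MSEs. Chzhen and Schreuder (2022) do so under demographic parity. Both define fairness at the population level. Our additional term arises because FDFL takes the absolute value inside each instance, before averaging.

### 2.3 Batch Losses and Fast Rates

Levy et al. (2020) study the bias and gradient variance of minibatch robust losses, which have a similar nested form. The link between convexity and fast rates goes back at least to Lee et al. (1998). We use localization (Bartlett et al., 2005), the methods of Le Cam and Assouad (see Tsybakov, 2009), and the integral form of absolute-loss increments from median regression (Knight, 1998). Our main additional tool is a variance bound for such increments, derived from Talagrand's (1993) isoperimetric inequality. It requires no density or lower bound on variance.

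## 3 Problem Formulation

An instance $z$ has $m$ stakeholders in $K\ge2$ groups $G_1,\dots,G_K$ of fixed sizes $m_k$. Group 1 is a smallest group, and $p=m_1/m$. Stakeholder $i$ has features $(x_{i0},\mathbf x_i)\in\mathbb R\times\mathbb R^q$, impact $r_i$ and cost $c_i$. The prediction is

$$\hat r_i=x_{i0}+\langle\theta,\mathbf x_i\rangle,\qquad \theta\in\Theta=[-1,1]^q.$$

The learner observes $N$ i.i.d. instances from a population $\mathcal P$.

**Assumption 1 (Bounded data).** For fixed $0<a<b$, the values $r_i$, $c_i$ and $\hat r_i$ lie in $[a,b]$ for all $i$ and all $\theta\in\Theta$.

**Assumption 2 (Independent stakeholders).** The records $(x_{i0},\mathbf x_i,r_i,c_i)$ in an instance are independent, and identically distributed within each group.

We do not assume that the predictor class is well specified.

### 3.1 Fairness Definitions

**Prediction fairness.** Let $M_k=\frac1{m_k}\sum_{i\in G_k}(\hat r_i-r_i)^2$ and $D_k=M_k-\frac1K\sum_lM_l$. The MSE and the MAD disparity are

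$$L=\sum_k\frac{m_k}{m}M_k,\qquad F=\frac1K\sum_k|D_k|.$$

**Decision fairness.** For $\alpha>0$ with $\alpha\ne1$, the two-level measure of Wang and Chen can be written as

$$W(\mathbf u)=-C_\alpha\sum_k\Big(\sum_{i\in G_k}u_i^{1-\alpha}\Big)^{|1-\alpha|},$$

where $C_\alpha=-(1-\alpha)^{\alpha-2}$ for $\alpha<1$ and $C_\alpha=(\alpha-1)^{-\alpha}$ for $\alpha>1$. At $\alpha=1$ it is $\sum_i\log u_i$.

The allocation $\mathbf d^*(\hat{\mathbf r})$ maximizes $W$ at $u_i=\hat r_id_i$, subject to $\mathbf d\ge0$ and $\sum_ic_id_i\le\gamma\sum_ic_i$, where $\gamma>0$. The regret is the loss in $W$, under the true impacts, from using $\mathbf d^*(\hat{\mathbf r})$ in place of $\mathbf d^*(\mathbf r)$. By homogeneity it equals $(m\gamma^{1-\alpha})^{|1-\alpha|}\,\mathrm{Reg}$, where $\mathrm{Reg}$ does not depend on $\gamma$ and is bounded uniformly in $m$ (Appendix A).

### 3.2 Minimax Excess Risk

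For weights $\nu,\lambda,\mu\ge0$, the composite loss is

$$\ell(\theta;z)=\nu\,\mathrm{Reg}+\lambda F+\mu L .$$

Wang and Chen's loss has $\nu=(m\gamma^{1-\alpha})^{|1-\alpha|}$. Only the ratios of the weights affect training. We hold the weights fixed as $m$ varies, so that the three objectives keep their relative scale.

Let $v(\theta)=\mathbb E\,\ell(\theta;z)$, with minimizer $\theta^*$, and let $\mathcal E(\theta)=v(\theta)-v(\theta^*)$. FDFL-Scal targets a minimizer $\hat\theta$ of the empirical average $\hat v$.

Fix $\delta\in(0,1/10]$. The *minimax excess risk* $\mathfrak M$ is the infimum of all $\varepsilon$ for which some $\Theta$-valued estimator, possibly randomized, has $\Pr(\mathcal E>\varepsilon)\le\delta$ under every population satisfying Assumptions 1 and 2. We write $\mathfrak M_{\rm dep}$ when only Assumption 1 is imposed.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve constants depending only on $\alpha,K,p,a,b,\nu,\lambda,\mu,\delta$. They do not depend on $q$, $m$, $N$ or the population.

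## 4 Minimax Theory

Define

$$\kappa=\frac{2(K-1)}{K^2},\qquad \lambda_c=\frac{\mu p}{\kappa},\qquad q_F=\operatorname{median}\{\sqrt m,\sqrt N,m\}.$$

When $\lambda>\lambda_c$, increasing the error of the smallest group can decrease $\lambda F+\mu L$. Appendix A defines a constant $H\ge0$ from bounds on the first two derivatives of the regret. It depends only on $\alpha,K,p,a,b$, and it is zero at $\alpha=1$.

### 4.1 Fast Rates and the Price of Parity

**Theorem 1 (Below the critical weight).** If $0<\lambda<\lambda_c-H\nu$, then

$$\mathfrak M\asymp\min\Big\{1,\ \frac{q+q_F}{mN}\Big\}.$$

If $\lambda=0<\lambda_c-H\nu$, then $\mathfrak M\asymp\min\{1,q/(mN)\}$. In both cases $\hat v$ is convex and $\hat\theta$ attains the rate.

The term due to the penalty takes three forms.

| Number of instances | $q_F$ | Added excess risk |
|---|---|---|
| $N\le m$ | $\sqrt m$ | $1/(N\sqrt m)$ |
| $m\le N\le m^2$ | $\sqrt N$ | $1/(m\sqrt N)$ |
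| $N\ge m^2$ | $m$ | $1/N$ |

The cost $q_F$ is added to $q$ and does not multiply it. Each $D_k$ depends on $\theta$ mainly through one number, its mean, while the remaining dependence is smaller by a factor $\sqrt m$ in standard deviation. The lower bound covers estimators that pool all stakeholders or reshuffle them into new instances. It also holds in the simplest prediction problem, for any regret weight.

**Proposition 1 (An intercept suffices).** If $0<\lambda\le\lambda_c$ and $\nu\ge0$, then $\mathfrak M\gtrsim q_F/(mN)$. This remains true when all stakeholders have identical, nonrandom features.

### 4.2 Slow Rates

**Theorem 2 (Above the critical weight).** Under Assumptions 1 and 2, for all weights, $\mathcal E(\hat\theta)\lesssim\sqrt{q/(mN)}$ with probability at least $1-\delta$. Moreover,

$$\mathfrak M\asymp\min\Big\{1,\sqrt{\frac q{mN}}\Big\}$$

in each of the following cases:

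(i) $\lambda>\lambda_c+H\nu$;

(ii) $\alpha=2$, $b\ge6a$, $\nu>0$ and $\lambda>\lambda_c-H'\nu$, where $H'>0$ depends only on $K,p,a$.

When $\nu=0$ or $\alpha=1$, the transition therefore occurs exactly at $\lambda_c$. Case (ii) shows that a correction proportional to $\nu$ is necessary in Theorem 1. It includes $\lambda=\mu=0$.

For the group shares in Wang and Chen's healthcare data, $\lambda_c\approx0.228\mu$. With their range of impacts, their choices $\alpha=2$, $\lambda=1$ and $\mu\le1$ fall under case (ii). This is a statement about the worst case at those weights and does not predict performance on that dataset.

### 4.3 Dependent Stakeholders

**Theorem 3 (Arbitrary dependence).** Under Assumption 1 alone, if $\lambda<\lambda_c-H\nu$, then $\mathfrak M_{\rm dep}\asymp\min\{1,q/N\}$. In cases (i) and (ii) of Theorem 2, $\mathfrak M_{\rm dep}\asymp\min\{1,\sqrt{q/N}\}$. The estimator $\hat\theta$ attains both rates.

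Thus the $N^{-1/2}$ dependence in Wang and Chen's theorem is optimal for some weights and improves to $N^{-1}$ for others. Their bound also contains the Euclidean radius of $\Theta$, whereas ours uses only the range of the predictions.

## 5 Conclusion and Discussion

Measuring accuracy parity within each instance has a statistical cost that no estimator in the predictor class avoids. In the fast regime it equals that of $\operatorname{median}\{\sqrt m,\sqrt N,m\}$ additional parameters. With a sufficiently large disparity weight, the rate becomes $\sqrt{q/(mN)}$. The empirical minimizer is optimal in both regimes.

The results have three limitations. First, we do not determine the rate in the band $|\lambda-\lambda_c|\le H\nu$, except where Theorem 2(ii) applies. The band is wide when regret dominates the objective. Second, we do not optimize the dependence on the weights, the group shares or $\delta$. Third, the results concern one resource and affine predictors, with no output nonlinearity. Neural predictors, several resources, and estimators outside the predictor class require further work.

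## Appendix A. Closed-Form Loss and Curvature

For $\alpha\ne1$, put $A_0=\frac1m\sum_ic_i$ and, for $1\le k\le K$,

$$A_k=\frac1m\sum_{i\in G_k}(\hat r_i/c_i)^{\frac{1-\alpha}{\alpha}},\qquad B_k=\frac1m\sum_{i\in G_k}\Big(r_ic_i^{-\frac1\alpha}\hat r_i^{\frac{1-\alpha}\alpha}\Big)^{1-\alpha}.$$

Proposition 1 of Wang and Chen (2026) states that, for $i\in G_k$,

$$d_i^*=\gamma\,c_i^{-\frac1\alpha}\hat r_i^{\frac{1-\alpha}\alpha}\,\frac{A_0A_k^{\beta_\alpha}}{\sum_{l=1}^KA_l^{1+\beta_\alpha}},$$

where $\beta_\alpha=1/(\alpha-2)$ for $\alpha<1$ and $\beta_\alpha=(\alpha-2)/(\alpha^2-2\alpha+2)$ for $\alpha>1$. Substitution gives $\mathrm{Reg}=T(\hat{\mathbf r})-T(\mathbf r)$, where

$$T=C_\alpha\sum_{k=1}^K\bigg[B_k\Big(\frac{A_0A_k^{\beta_\alpha}}{\sum_{l=1}^KA_l^{1+\beta_\alpha}}\Big)^{1-\alpha}\bigg]^{|1-\alpha|}.\tag{1}$$

At $\alpha=1$ the allocation does not depend on the predictions, and we set $T=0$.

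The arguments $A_k,B_k$ lie in a compact box of positive numbers that does not depend on $m$, and (1) is smooth on this box. By the chain rule, the Hessian of $T$ in $\hat{\mathbf r}$ is a diagonal matrix with entries $O(1/m)$ plus a matrix with entries $O(1/m^2)$. Hence, for some $H_0=H_0(\alpha,K,p,a,b)$,

$$|\partial_iT|\le H_0/m,\qquad\|\nabla^2T\|_{\rm op}\le H_0/m.\tag{2}$$

Take $H_0=0$ at $\alpha=1$. Throughout the appendices, set

$$\Delta=\frac{b-a}4,\qquad w=\mu p-\kappa\lambda=\kappa(\lambda_c-\lambda),\qquad H=\frac{H_0\max\{1,1/\Delta\}}{\kappa}.$$

**Lemma 1 (Curvature).**

(i) If $\lambda<\lambda_c-H\nu$, then $\ell$ is $(w/m)$-strongly convex in $\hat{\mathbf r}\in[a,b]^m$.

(ii) If $M_1<M_2=\dots=M_K$, then $\lambda F+\mu L=wM_1+(\mu-w)M_2$.

*Proof.* Writing $\bar\sigma$ for the mean of the entries of $\sigma$,

$$\lambda F+\mu L=\max_{\sigma\in\{\pm1\}^K}\sum_k\Big(\mu\frac{m_k}m+\frac\lambda K(\sigma_k-\bar\sigma)\Big)M_k.$$

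Since $\sigma_k-\bar\sigma\ge-2(K-1)/K$, every coefficient is at least $w$. In (i) we have $w>\nu H_0$. Each function in the maximum then has Hessian at least $(2w/m)I$, and (2) completes the proof. In (ii), $F=\kappa(M_2-M_1)$. ∎

## Appendix B. Proofs of the Upper Bounds

The variables $\sigma_s,\sigma_{sj}$ below are independent uniform signs. Besides symmetrization, we use three published inequalities.

- **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). For 1-Lipschitz $\varphi_s$ with $\varphi_s(0)=0$, and $u$ ranging over a bounded set, $\mathbb E\sup_u(\sum_s\sigma_s\varphi_s(u_s))^2\le4\,\mathbb E\sup_u(\sum_s\sigma_su_s)^2$.
- **Vector contraction** (Maurer, 2016). If $|g_s(\theta)-g_s(\theta')|\le\|\phi_s(\theta)-\phi_s(\theta')\|_2$ on a countable index set, then $\mathbb E\sup_\theta\sum_s\sigma_sg_s(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{s,j}\sigma_{sj}\phi_{sj}(\theta)$. Our functions are continuous, so countable dense subsets suffice.
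- **Isoperimetry** (Talagrand, 1993). Let $\mathcal A\subseteq\{0,1\}^m$ have uniform measure $\pi$. Let $n_{\mathcal A}(\omega)$ count the neighbors of $\omega$ outside $\mathcal A$ if $\omega\in\mathcal A$, and be zero otherwise. Then $\pi(1-\pi)\le C\,\mathbb E\sqrt{n_{\mathcal A}}$ for an absolute constant $C$.

### B.1 Supporting Lemmas

Define

$$\Lambda_t(u)=\tfrac12\big(|u|+|u+t|-|2u+t|\big).$$

This is the distance from $u$ to the complement of the interval between $0$ and $-t$. It is 1-Lipschitz in each of $u$ and $t$.

**Lemma 2 (Variance of an absolute-value increment).** Let $U$ be a sum of $m$ independent variables, each supported in an interval of length $\beta$. For every $t\in\mathbb R$,

$$\operatorname{Var}(|U+t|-|U|)\lesssim\beta\sqrt m\;\mathbb E(\Lambda_t(U)-\beta)_++\beta^2 .$$

*Proof.* Put $\chi(y)=\Pr(U\le y)\Pr(U>y)$. We first show that

$$\chi(y)\lesssim\sqrt m\,\Pr(|U-y|\le\beta).\tag{3}$$

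Take two independent copies $X_i^0,X_i^1$ of each summand. For uniform $\omega\in\{0,1\}^m$, let $U_\omega=\sum_iX_i^{\omega_i}$. Then $U_\omega$ and $U_{\mathbf 1-\omega}$ are independent copies of $U$.

Condition on the summands, and let $\mathcal A=\{\omega:U_\omega\le y\}$ have measure $\pi$. The conditional probability of $U_\omega\le y<U_{\mathbf 1-\omega}$ is at most

$$\min\{\pi,1-\pi\}\le2\pi(1-\pi)\lesssim\sqrt m\,\Pr\nolimits_\omega(n_{\mathcal A}>0).$$

If $n_{\mathcal A}(\omega)>0$, then $|U_\omega-y|\le\beta$. Taking expectations proves (3).

Let $I$ be the interval between $0$ and $-t$. Up to a sign and an additive constant, $|U+t|-|U|$ equals $2\int_I\mathbf 1\{U>y\}\,dy$. Replacing $I$ by $J=\{y:\Lambda_t(y)\ge2\beta\}$ changes the integral by at most $4\beta$. If $J$ is empty, we are done.

For $y\le y'$, the covariance of $\mathbf 1\{U>y\}$ and $\mathbf 1\{U>y'\}$ is $\Pr(U\le y)\Pr(U>y')$. This is at most both $\chi(y)$ and $\chi(y')$. Split $J$ at its midpoint. Within each half, bound the covariance by the value of $\chi$ at the point nearer the midpoint. Since the variance of a sum of two terms is at most twice the sum of their variances,

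$$\operatorname{Var}\int_J\mathbf 1\{U>y\}\,dy\le4\int_J(\Lambda_t(y)-2\beta)\chi(y)\,dy.$$

By (3), the right side is at most

$$C\sqrt m\;\mathbb E\int_J(\Lambda_t(y)-2\beta)\mathbf 1\{|U-y|\le\beta\}\,dy\le2C\beta\sqrt m\;\mathbb E(\Lambda_t(U)-\beta)_+ .\qquad∎$$

**Lemma 3 (Monotone families).** If each $g_s$ is monotone on a common interval and $|g_s|\le e_s$, then $\mathbb E\sup_t|\sum_s\sigma_sg_s(t)|\le5(\sum_se_s^2)^{1/2}$.

*Proof.* By symmetry of the signs, assume that every $g_s$ is nondecreasing. For independent $Y_s$ uniform on $[-e_s,e_s]$, we have $g_s(t)=e_s\,\mathbb E[2\cdot\mathbf 1\{Y_s\le g_s(t)\}-1]$. By Jensen's inequality it suffices to treat fixed $Y_s$.

The sets $\{s:Y_s\le g_s(t)\}$ are nested in $t$. The signed sum is therefore twice a partial sum of the $\sigma_se_s$, in a fixed order, minus their total. Doob's $L^2$ inequality gives the constant $2\cdot2+1$. ∎

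Let $\Sigma=\frac1m\sum_i\mathbb E\,\mathbf x_i\mathbf x_i^\top$ and $\|h\|_\Sigma^2=h^\top\Sigma h$. Assumption 1 gives $\|\theta-\theta^*\|_\Sigma\le b-a$.

Call $A(\theta;z)=\frac1m\sum_i\psi_i(\hat r_i,r_i,c_i)$ an *average* if the $\psi_i$ are bounded by $C$ and $C$-Lipschitz in $\hat r_i$. Each of $A_k$, $B_k$, $L$ and $D_k$ is an average. Write

$$\bar A(\theta)=\mathbb EA(\theta;z),\qquad Z_A(\theta;z)=A(\theta;z)-A(\theta^*;z)-\bar A(\theta)+\bar A(\theta^*).$$

In the next two lemmas, $\mathcal T\subseteq\Theta$ is compact and contains $\theta^*$, and $\rho=\sup_{\mathcal T}\|\theta-\theta^*\|_\Sigma$.

**Lemma 4 (Averages).** For an average $A$ and $\theta\in\mathcal T$, we have $|\bar A(\theta)-\bar A(\theta^*)|\lesssim\rho$ and $\mathbb EZ_A(\theta)^2\lesssim\rho^2/m$. For every $N\ge1$,

$$\mathbb E\sup_{\theta\in\mathcal T}\Big(\frac1N\sum_{s=1}^N\sigma_sZ_A(\theta;z_s)\Big)^2\lesssim\frac{\rho^2q}{mN}.\tag{4}$$

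*Proof.* The first two claims follow from the Lipschitz property, using Cauchy–Schwarz and independence respectively.

Given the $\sigma_s$, the expression in (4) is an average of $mN$ independent centered terms. Symmetrization and contraction bound the left side by

$$C\,\mathbb E\sup_{\|h\|_\Sigma\le\rho}\Big\langle h,\frac1{mN}\sum_{s,i}\sigma_{si}\mathbf x_{si}\Big\rangle^2=\frac{C\rho^2\operatorname{tr}(\Sigma^+\Sigma)}{mN}.$$

Here $\Sigma^+$ is the pseudoinverse, and we used that the features lie in the range of $\Sigma$ almost surely. The trace is at most $q$. ∎

Put $U_k=D_k(\theta^*;z)$, $t_k(\theta)=\bar D_k(\theta)-\bar D_k(\theta^*)$ and $Z_k=Z_{D_k}$. Then $D_k(\theta;z)=U_k+t_k(\theta)+Z_k(\theta;z)$.

**Lemma 5 (Local deviation).** Let

$$G(\mathcal T)=\sup_{\theta\in\mathcal T}\big[(v-\hat v)(\theta)-(v-\hat v)(\theta^*)\big],\qquad V=\max_k\sup_{\theta\in\mathcal T}\operatorname{Var}\big(|U_k+t_k(\theta)|-|U_k|\big).$$

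Then $\mathbb EG(\mathcal T)\lesssim\rho\sqrt{q/(mN)}+\lambda\sqrt{V/N}$.

*Proof.* We split the loss into parts and symmetrize each. Before symmetrizing, we may subtract any function of $z$ alone or of $\theta$ alone, since this leaves the expected supremum unchanged.

*Smooth part.* Write $\nu T+\mu L=\Phi(\mathbf A)$, where $\mathbf A$ is a vector of $2K+2$ averages. The first and second derivatives of $\Phi$ are bounded on a box containing the range of $\mathbf A$. With $\mathbf Y=\mathbf A-\bar{\mathbf A}$, consider

$$g_\theta=\Phi(\mathbf A)-\Phi(\bar{\mathbf A})=\int_0^1\langle\nabla\Phi(\bar{\mathbf A}+u\mathbf Y),\mathbf Y\rangle\,du .$$

Let $e(z)=\sup_{\mathcal T}\|\mathbf Y\|_2$. Then

$$|g_\theta-g_{\theta'}|\lesssim\|\mathbf Z_{\mathbf A}(\theta)-\mathbf Z_{\mathbf A}(\theta')\|_2+e(z)\|\bar{\mathbf A}(\theta)-\bar{\mathbf A}(\theta')\|_2 .$$

We have $\mathbb E\|\mathbf Y(\theta^*)\|_2^2\lesssim1/m$, so (4) with $N=1$ gives $\mathbb Ee^2\lesssim q/m$. Now apply vector contraction. By (4), the coordinates $Z_A$ contribute $C\rho\sqrt{q/(mN)}$. The coordinates $e(z)(\bar A(\theta)-\bar A(\theta^*))$ contribute at most

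$$C\rho\,\mathbb E\Big|\frac1N\sum_s\sigma_se(z_s)\Big|\lesssim\rho\sqrt{q/(mN)}.$$

*Fluctuation of the disparity.* Fix $k$ and omit it from the notation. Split

$$|D|-|U|=\big(|U+t+Z|-|U+t|\big)+\big(|U+t|-|U|\big).\tag{5}$$

Let $e'(z)=\sup_{\mathcal T}|Z|$, so that $\mathbb E(e')^2\lesssim\rho^2q/m$ by (4). Let $\Pi_t$ be the projection of $U+t$ onto $[-e',e']$. The first term of (5) equals $|\Pi_t+Z|-|\Pi_t|$, a Lipschitz function of $(\Pi_t,Z)$. Apply vector contraction, using (4) for $Z$ and Lemma 3 for the monotone family $\Pi_t$. The contribution is $C\rho\sqrt{q/(mN)}$.

*Shift of the disparity.* Let $t_+=\max_{\mathcal T}t(\theta)\ge0$ and $X=\min\{(-U)_+,t_+\}$. For $0\le t\le t_+$, the second term of (5) is $t-2\min\{X,t\}$. Taking $t=t_+$ gives $4\operatorname{Var}X\le V$. The function $\min\{X,t\}-\min\{\mathbb EX,t\}$ is monotone in $t$ and bounded in absolute value by $|X-\mathbb EX|$. Lemma 3 gives a contribution $C\sqrt{V/N}$. Negative shifts are handled by replacing $(U,t)$ with $(-U,-t)$. ∎

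### B.2 Upper Bound in Theorem 2

Take $\mathcal T=\Theta$. The map $u\mapsto|u+t|-|u|$ is 2-Lipschitz, so $V\le4\max_k\operatorname{Var}U_k\lesssim1/m$. Since $\mathcal E(\hat\theta)\le G(\Theta)$, Lemma 5 and Markov's inequality give the bound. The loss is bounded, so also $\mathcal E\lesssim1$. ∎

### B.3 Upper Bound in Theorem 1

Let $\mathcal T_\varepsilon=\{\theta:\mathcal E(\theta)\le\varepsilon\}$ and fix $\theta\in\mathcal T_\varepsilon$. For a function $g$, write

$$[g]=g(\theta)+g(\theta^*)-2g\big(\tfrac{\theta+\theta^*}2\big).$$

Optimality of $\theta^*$ gives $[v]\le\varepsilon$. Lemma 1(i) gives $[v]\ge\frac w4\|\theta-\theta^*\|_\Sigma^2$. Hence $\rho^2\lesssim\varepsilon$. It follows that $V\le\max_k\sup_{\mathcal T_\varepsilon}t_k^2\lesssim\varepsilon$.

For $\lambda>0$ we obtain a second bound on $V$. The Hessians of $T$, $L$ and $D_k$ in $\hat{\mathbf r}$ have norm $O(1/m)$. Therefore $|[T]|$, $|[L]|$ and $|[D_k]|$ have expectation $O(\varepsilon)$. By the triangle inequality,

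$$\big[\,|D_k|\,\big]\ge2\Lambda_{t_k+Z_k}(U_k)-\big|[D_k]\big|.$$

Substituting into $[v]\le\varepsilon$, and using $\Lambda\ge0$, gives $\mathbb E\Lambda_{t_k+Z_k}(U_k)\lesssim\varepsilon$ for each $k$.

The variable $U_k$ satisfies the hypothesis of Lemma 2 with $\beta=(b-a)^2/(pm)$. Since $|Z_k|\le\beta+Z_k^2/\beta$, Lemma 4 gives

$$\mathbb E(\Lambda_{t_k}(U_k)-\beta)_+\le\mathbb E\Lambda_{t_k+Z_k}(U_k)+\mathbb EZ_k^2/\beta\lesssim\varepsilon .$$

Lemma 2 now yields $V\lesssim\varepsilon/\sqrt m+1/m^2$.

Suppose $\mathcal E(\hat\theta)>\varepsilon$. Some point $\theta$ between $\theta^*$ and $\hat\theta$ has $\mathcal E(\theta)=\varepsilon$, and convexity gives $\hat v(\theta)\le\hat v(\theta^*)$. Thus $G(\mathcal T_\varepsilon)\ge\varepsilon$. As $G\ge0$, Markov's inequality and Lemma 5 give

$$\Pr(\mathcal E(\hat\theta)>\varepsilon)\lesssim\sqrt{\frac q{mN\varepsilon}}+\lambda\min\Big\{\frac1{\sqrt{N\varepsilon}},\ \frac1{\sqrt{N\sqrt m\,\varepsilon}}+\frac1{m\sqrt N\,\varepsilon}\Big\}.$$

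Take $\varepsilon=C(q+q_F)/(mN)$, omitting $q_F$ if $\lambda=0$. If $N\ge m^2$, then $q_F=m$ and we use the first entry of the minimum. Otherwise $q_F=\max\{\sqrt m,\sqrt N\}$ and we use the second. For large enough $C$, the probability is at most $\delta$. ∎

## Appendix C. Proofs of the Lower Bounds

All costs in this appendix equal $a$. For $\tau\le1/2$, the Kullback–Leibler divergence between Bernoulli laws with means $(1\pm\tau)/2$ is at most $4\tau^2$. If two sample laws have divergence at most $1/9$, Pinsker's inequality bounds their total variation distance by $1/4$. Every test between them then has average error at least $3/8$.

### C.1 Proof of Proposition 1

**Construction.** Every stakeholder has prediction $\frac{a+b}2+\Delta\theta$, where $\theta$ now denotes the first coordinate of the parameter. The allocation is unchanged when all predictions are multiplied by a common factor, so the regret does not depend on $\theta$.

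Set $r_i=\frac{a+b}2-\Delta e_i$, with $e_i$ defined as follows. Let $n=m_1$ and $k_0=\lceil n/2\rceil$.

- In group 1, $e_i^2=1+Y_i$ with $Y_i\sim\mathrm{Bernoulli}(\pi)$. The sign of $e_i$ is drawn so that $\mathbb E[e_i\mid Y_i]=1/4$.
- In the other groups, $e_i^2=1+(k_0-\frac12)/n$. The sign is drawn so that $\mathbb Ee_i=-\zeta/4$, for a number $\zeta\in(0,3]$ chosen below.

These choices are possible, and satisfy Assumption 1, because $1\le|e_i|\le\sqrt2$.

The squared errors are $\Delta^2(e_i+\theta)^2$. Thus each $D_k$ is affine in $\theta$ with bounded slope, and $v$ is convex. With $S=\sum_{i\in G_1}Y_i$ and $\Gamma=S-k_0+\frac12$,

$$D_1(0)=\frac{(K-1)\Delta^2\Gamma}{Kn},\qquad D_k(0)=-\frac{\Delta^2\Gamma}{Kn}\quad(k\ge2).$$

Note that $|\Gamma|\ge1/2$.

**The slope at zero.** Let $s(\pi)=\mathbb E\operatorname{sign}\Gamma$. Since $\sum_kD_k=0$, we have $F'(0)=\frac2K\operatorname{sign}(\Gamma)D_1'$. Conditioning on $S$ gives

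$$v'(0)=\frac{\Delta^2}2\big[\mu p-\mu(1-p)\zeta+\kappa\lambda(1+\zeta)s(\pi)\big].$$

The number $s_0=s(1/2)$ is zero for odd $n$ and equals $\Pr(\mathrm{Bin}(n,1/2)=n/2)\le1/2$ for even $n$. Choose

$$\zeta=\frac{\mu p+\kappa\lambda s_0}{\mu(1-p)-\kappa\lambda s_0}.$$

This lies in $(0,3]$ because $0<\kappa\lambda\le\mu p\le\mu(1-p)$. It gives $v'(0)=\frac{\Delta^2}2\kappa\lambda(1+\zeta)(s(\pi)-s_0)$.

Let $\mathcal P_\pm$ correspond to $\pi_\pm=(1\pm\tau)/2$, where $\tau=1/(6\sqrt{nN})$. The signs have the same conditional laws in both populations, so the sample divergence is at most $4\tau^2nN=1/9$. For $\pi_-\le\pi\le\pi_+$, the central binomial estimate gives

$$s'(\pi)=2n\Pr\big(\mathrm{Bin}(n-1,\pi)=k_0-1\big)\gtrsim\sqrt n\,(1-\tau^2)^{n/2}(1-\tau)\gtrsim\sqrt n.$$

Therefore

$$v_+'(0)\gtrsim N^{-1/2},\qquad -v_-'(0)\gtrsim N^{-1/2}.\tag{6}$$

**Persistence of the slope.** A sign of some $D_k$ can change between $0$ and $\theta$ only if $|\Gamma|\le C_1n|\theta|$, for a constant $C_1$. Under either population, the one-sided derivatives therefore satisfy

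$$|v'(\theta)-v'(0)|\lesssim|\theta|+\Pr(|\Gamma|\le C_1n|\theta|).$$

The probability is zero if $C_1n|\theta|<1/2$. Otherwise the event contains at most $4C_1n|\theta|$ values of $S$, each of probability $O(n^{-1/2})$. The change in slope is thus always $O(\sqrt m\,|\theta|)$, and it is $O(|\theta|)$ when $|\theta|<1/(2C_1n)$.

For a small enough constant $c_0>0$, the slopes in (6) consequently retain their signs and half their magnitudes on $[-\theta_0,\theta_0]$, where

$$\theta_0=c_0\max\Big\{\frac1{\sqrt{mN}},\ \min\Big\{\frac1m,\frac1{\sqrt N}\Big\}\Big\}.$$

By convexity, every $\theta\ge0$ has excess risk at least $v_+(0)-v_+(-\theta_0)\gtrsim\theta_0/\sqrt N$ under $\mathcal P_+$. The same bound holds for every $\theta\le0$ under $\mathcal P_-$. Under one of the two populations, any estimator incurs this risk with probability at least $3/8$. Finally, $\theta_0/\sqrt N=c_0q_F/(mN)$. ∎

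### C.2 Dependence on the Number of Parameters

Fix an instance whose impacts and predictions are constant within each group, with prediction $y$ in group 1. For $\xi\in[-1,1]^{m_1}$, let $g(\xi)$ be the loss when the predictions in group 1 are changed to $y+\eta\xi_i$. Here $\eta\ne0$ and $y\pm\eta\in[a,b]$.

**Lemma 6 (Hypercube bound).** Suppose $g$ is twice continuously differentiable, with $\partial_ig\gtrsim1/m$ and $\|\nabla^2g\|_{\rm op}\lesssim1/m$ on the cube. Let $\tau=\frac16\min\{1,\sqrt{q/(mN)}\}$. If $g$ is convex, then $\mathfrak M\gtrsim\tau^2$. If $g$ is concave, then $\mathfrak M\gtrsim\tau$.

*Proof.* For $\omega\in\{\pm1\}^q$, define $\mathcal P_\omega$ as follows. Each $i\in G_1$ independently draws a uniform $J_i\in\{1,\dots,q\}$ and a sign $Y_i$ with $\mathbb E[Y_i\mid J_i]=\tau\omega_{J_i}$. Its features are $x_{i0}=y$ and $\mathbf x_i=\eta Y_i\mathbf e_{J_i}$, so that $\xi_i=Y_i\theta_{J_i}$. Other stakeholders have $\mathbf x_i=0$ and keep their fixed predictions.

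For neighboring $\omega$, the sample divergence is at most $4\tau^2mN/q\le1/9$. Call coordinate $j$ of an estimate *wrong* if $\theta_j\omega_j\ge0$. For uniform $\omega$, the expected number of wrong coordinates is at least $3q/8$. Hence, for some $\omega$, at least $q/4$ coordinates are wrong with probability at least $1/6>\delta$.

Fix all coordinates but $j$ arbitrarily, and let $\varphi(t)$ be the risk at $\theta_j=t\omega_j$. At $t=0$, the vector $\xi$ does not depend on those $Y_i$ with $J_i=j$. Thus

$$\varphi'(0)=\tau\sum_{i\in G_1}\mathbb E\big[\mathbf 1\{J_i=j\}\,\partial_ig(\xi)\big]\gtrsim\frac\tau q,\qquad|\varphi''|\lesssim\frac{\mathbb E\,\#\{i:J_i=j\}}m\le\frac1q.$$

If $g$ is convex, then for $t\ge0$ and a small constant $c_0>0$,

$$\varphi(t)-\varphi(-c_0\tau)\ge\varphi(0)-\varphi(-c_0\tau)\gtrsim\tau^2/q.$$

If $g$ is concave, then $\varphi(0)-\varphi(-1)\ge\varphi'(0)\gtrsim\tau/q$. The signs $\xi_i$ with $J_i=j$ have mean $\tau$ at $t=1$ and mean $-\tau$ at $t=-1$. Coupling them monotonically and using $\partial_ig\gtrsim1/m$ gives $\varphi(1)-\varphi(-1)\gtrsim\tau/q$. By concavity, $\varphi(t)-\varphi(-1)\gtrsim\tau/q$ for all $t\in[0,1]$.

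These gains are uniform in the other coordinates. Correcting the wrong coordinates one at a time proves both claims. ∎

### C.3 Lower Bounds in Theorems 1 and 2

Give group 1 impact $a$. Give all other stakeholders impact $b$ and prediction $a$. While the predictions in group 1 lie in $[a,b)$, Lemma 1(ii) gives

$$g=\nu T+wM_1+\text{constant}.\tag{7}$$

**Theorem 1 and Theorem 2(i).** Here $|w|>\nu H_0\max\{1,1/\Delta\}$. Take $y=a+2\Delta$ and $\eta=\Delta\operatorname{sign}w$, so that the residuals in group 1 lie in $[\Delta,3\Delta]$.

The derivative of $wM_1$ in $\hat r_i$ has the sign of $w$ and magnitude at least $2|w|\Delta/m$. Its Hessian in the predictions of group 1 is $(2w/m_1)I$. By (2), the corresponding derivatives of $\nu T$ are at most half as large. Lemma 6 therefore applies, with $g$ convex if $w>0$ and concave if $w<0$.

The concave case proves Theorem 2(i). The convex case, combined with Proposition 1 when $\lambda>0$, proves Theorem 1.

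**Theorem 2(ii).** At $\alpha=2$ with equal costs, (1) becomes $T=AB$, where

$$A=\frac1m\sum_i\hat r_i^{-1/2},\qquad B=\frac1m\sum_i\frac{\hat r_i^{1/2}}{r_i}.$$

In the predictions of group 1,

$$\nabla^2T=\frac1{4m}\operatorname{diag}\Big(\hat r_i^{-5/2}\big(3B-\hat r_iA/a\big)\Big)+\nabla A\,\nabla B^\top+\nabla B\,\nabla A^\top.\tag{8}$$

Take $y=ta$ with $t\in[5.5,5.9]$, so that $y<b$, and evaluate at $\xi=0$. The vectors $\nabla A$ and $\nabla B$ are multiples of $\mathbf 1$ with opposite signs, so the last two terms of (8) are negative semidefinite. Using $p\le1-p$ and $b\ge6a$,

$$\sqrt a\,(3B-tA)=2p\sqrt t+(1-p)(3a/b-t)\le(1-p)\big(2\sqrt t+\tfrac12-t\big)\le-0.3(1-p).$$

Thus $m\nabla^2T\preceq-h_0I$, where $h_0=0.3(1-p)/(4\cdot6^{5/2}a^3)$. Set $H'=ph_0/(2\kappa)$. The condition $\lambda>\lambda_c-H'\nu$ says that $2w/p-\nu h_0<0$. So $m$ times the Hessian of (7) in these predictions is negative definite, uniformly in $m$.

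At the same point, $m$ times the derivative of (7) in $\hat r_i$ is

$$\frac{2wa(t-1)}p+\frac{\nu(1-p)(t-a/b)}{2a^2t^{3/2}}.$$

The second term is not affine in $t$, so we can fix $t\in[5.5,5.9]$ at which the sum is nonzero. This choice does not depend on $m$.

Moving each prediction by at most $|\eta|$ changes the scaled derivatives by $O(|\eta|)$. By (8), it also changes the scaled Hessian by $O(|\eta|)$ in operator norm. Choose $\eta$ to be a small constant with the sign of the derivative. The concave case of Lemma 6 then applies. ∎

## Appendix D. Proof of Theorem 3

**Upper bounds.** Let $\Sigma_i=\mathbb E\,\mathbf x_i\mathbf x_i^\top$. Apply Jensen's inequality to the average over stakeholder positions in (4). For each position $i$, the $N$ records are independent, so the symmetrization and contraction argument of Lemma 4 applies. The left side of (4) is then at most

$$\frac{C\rho^2}{N}\cdot\frac1m\sum_i\operatorname{tr}(\Sigma^+\Sigma_i)\le\frac{C\rho^2q}N.$$

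The bound $|\bar A(\theta)-\bar A(\theta^*)|\lesssim\rho$ does not use independence, and it gives $V\lesssim\rho^2$. In the proof of Lemma 5 we now have $\mathbb Ee^2\lesssim1$ by boundedness and $\mathbb E(e')^2\lesssim\rho^2q$. That proof therefore yields

$$\mathbb EG(\mathcal T)\lesssim\rho\sqrt{q/N}.$$

Taking $\mathcal T=\Theta$ gives the rate $\sqrt{q/N}$. If $\lambda<\lambda_c-H\nu$, Lemma 1 still gives $\rho^2\lesssim\varepsilon$ on $\mathcal T_\varepsilon$. The last step of Appendix B.3 then gives $\Pr(\mathcal E(\hat\theta)>\varepsilon)\lesssim\sqrt{q/(N\varepsilon)}$, and hence the rate $q/N$.

**Lower bounds.** In Lemma 6, let all members of group 1 in an instance share one pair $(J,Y)$. Neighboring sample laws now have divergence at most $4\tau^2N/q$, so we may take $\tau=\frac16\min\{1,\sqrt{q/N}\}$. The formula for $\varphi'(0)$, the bound on $\varphi''$ and the monotone coupling remain valid. The instances of Appendix C.3 then give the stated lower bounds. ∎
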